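# Beyond Oracle Variance Reduction: Uniformly Better Risk Estimation from Positive, Negative and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakai, du Plessis, Niu and Sugiyama showed that unlabeled data can reduce the variance of the supervised risk estimator without cluster or manifold assumptions. Their theorem takes the number of unlabeled points to infinity, uses a weight that depends on the unknown distribution, and has exceptional distributions. We remove all three restrictions. We construct one estimator whose mean squared error is strictly below the supervised variance for every distribution on which that variance is positive. For symmetric losses, five labeled points per class and one unlabeled point suffice, unless the two classes have both equal priors and equal sample sizes. The same estimator attains the oracle variance up to a second-order remainder, uniformly over distributions. For unequal priors, the result extends to all bounded losses once the labeled samples exceed a threshold depending on the prior. We also prove that no such estimator exists in the excluded balanced case, and that some bias is necessary.

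## 1 Introduction

When the class prior is known, the risk of a classifier can be estimated from any two of positive (P), negative (N) and unlabeled (U) data [3]. Sakai et al. [1, 2] combined these estimators into *PNU learning*. Their main result [1, Theorem 3] states that, for a fixed classifier and a symmetric loss, a suitable combination almost always has smaller variance than the supervised (PN) estimator. Recently, Hirose, Irobe and Kanamori [4] found the minimum variance over all linear risk rewritings, including for asymmetric losses.

However, both results concern an oracle: the weights depend on unknown covariances, and the unlabeled sample is infinite. Estimating the weights adds an error, which can exceed the gain. In related semi-supervised models, this error is known to vanish to first order [5–7]. Mani et al. [8] computed it for prediction-powered mean estimation and showed that it can make the estimator worse than the supervised one in finite samples. Finite-sample domination is known for normal means [9, 10] and for a one-dimensional least-squares classifier with a known input distribution [11]. Shrinkage has also been used to estimate many means jointly with unlabeled data [12]. We know of no earlier estimator that improves on the PN risk estimator for all distributions with finitely many unlabeled points.

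In this paper, we construct such an estimator. Suppose for a moment that the loss is constant within each class. If the priors differ, the two classes can be identified in the U data by their masses, so the risk is a function of the marginal distribution. Unequal priors were used for identification in a Gaussian model in [13]. We use such a function only as a *shrinkage target*, which need not be correct. A small step toward it reduces the mean squared error on every distribution, and this gain pays for estimating the oracle weights. Equal priors and asymmetric losses require two further constructions.

Section 2 reviews the setting. Section 3 defines the estimators, Section 4 states their guarantees and the impossibility results, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Background

In this section, we fix the notation and recall the existing estimators.

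### 2.1 Problem Settings

Let $p_+$ and $p_-$ be arbitrary probability distributions on $\mathbb R^d$. The class priors $\pi_+=\pi\in(0,1)$ and $\pi_-=1-\pi$ are known, as in [1, 4]. We observe three independent i.i.d. samples of sizes $n_+,n_-,n_u\ge1$ from $p_+$, $p_-$ and $p_u=\pi_+p_++\pi_-p_-$. For $s\in\{+,-,u\}$, the symbols $\mathbb E_s$, $\mathrm{Var}_s$ and $\mathrm{Cov}_s$ refer to $p_s$, and $\hat{\mathbb E}_s$ is the sample average. Put
$$n=\min(n_+,n_-,n_u),\qquad a_\pm=\pi_\pm^2/n_\pm,\qquad a_u=1/n_u.$$

Fix a measurable decision function $g$ and a measurable loss $\ell:\mathbb R\to[0,1]$. Write $f_\pm(x)=\ell(\pm g(x))$ and $f_u=0$. The loss is *symmetric* if $\ell(t)+\ell(-t)$ is constant, as it is for the ramp and zero-one losses. We estimate
$$R=\pi_+\mathbb E_+f_++\pi_-\mathbb E_-f_-.$$
An estimator $\tilde R$ is assessed by $\mathrm{MSE}[\tilde R]=\mathbb E(\tilde R-R)^2$, which also bounds its variance.

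### 2.2 PN Estimator

The supervised estimator $\hat R_{\rm pn}=\pi_+\hat{\mathbb E}_+f_++\pi_-\hat{\mathbb E}_-f_-$ is unbiased. Its variance is
$$V_{\rm pn}=a_+\sigma_+^2+a_-\sigma_-^2,\qquad \sigma_\pm^2=\mathrm{Var}_\pm f_\pm.$$

### 2.3 PNU Estimators

For bounded $h$, the statistic $\Delta(h)=\hat{\mathbb E}_uh-\pi_+\hat{\mathbb E}_+h-\pi_-\hat{\mathbb E}_-h$ has mean zero. Thus $\hat R_{\rm pn}+\Delta(h)$ is unbiased, with variance
$$V(h)=\sum_s a_s\mathrm{Var}_s(f_s-h).$$
The PNPU and PNNU estimators of [1] correspond to $h=(1-\gamma)f_-$ and $h=(1-\gamma)f_+$, with $\gamma\in[0,1]$. The binary estimators of [4] correspond to linear combinations of $f_+$ and $f_-$.

For a symmetric loss and $n_u\to\infty$, Theorem 3 of [1] provides a distribution-dependent $\gamma$ with $V(h)<V_{\rm pn}$, unless $a_+\sigma_+^2=a_-\sigma_-^2$.

## 3 Risk Estimation from PNU Data

In this section, we define a shrinkage estimator and combine it with a data-driven choice of $h$. We assume one of the following conditions, none of which involves $p_+$ or $p_-$.

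- **(C1)** The loss is symmetric, $\pi\ne1/2$, and $n_+,n_-\ge5$.
- **(C2)** The loss is symmetric, $\pi=1/2$, $n_+\ne n_-$, and $n_+,n_-\ge3$.
- **(C3)** The loss is arbitrary, $\pi\ne1/2$, and $n_+,n_-\ge r(\pi)$.

Here $r(\pi)$ is the smallest odd $r\ge3$ with $\lambda^{r-1}\ge2r$, where $\lambda=\max(\pi_+/\pi_-,\pi_-/\pi_+)$.

### 3.1 Shrinkage Estimator

Let $F(p,q,m)$ be a polynomial that is affine in $m$ and has degree at most $\min(n_+,n_-)$ in each of $p$ and $q$. Let $\|F\|$ be the sum of the absolute values of its coefficients.

For $f:\mathbb R^d\to[0,1]$, let $K_s(\tau)$ count the points of sample $s$ with $f(x)>\tau$. Define $\hat F(\tau)$ by the substitution
$$p^iq^jm^l\ \longmapsto\ \frac{\binom{K_+(\tau)}{i}}{\binom{n_+}{i}}\,\frac{\binom{K_-(\tau)}{j}}{\binom{n_-}{j}}\left(\frac{K_u(\tau)}{n_u}\right)^l,$$
and set
$$Z[F,f]=\int_0^1\hat F(\tau)\,d\tau.$$
This is a U-statistic [14]. It can be computed by sorting the observed values of $f$.

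We now define a correction $Z$ and a constant $\Gamma$ in each case. Throughout, $v=\pi_+p+\pi_-q$ and $\chi(t)=t(1-t)(1-2t)$.

**Case (C1).** Let $\varphi$ be the Hermite interpolant of degree at most five with
$$\varphi(0)=0,\quad\varphi(1)=\pi_+-\pi_-,\quad\varphi(\pi_\pm)=\pm\pi_\pm,\quad\varphi'(\pi_\pm)=0.$$
It exists because the four nodes are distinct. Put
$$F=\pi_+p-\pi_-q-\varphi(v)-\varphi'(v)(m-v),\tag{1}$$
and let $Z=Z[F,f_+]$ and $\Gamma=20\|F\|^2$. The last term of (1) is a first-order correction of the kind used in semiparametric estimation [15].

**Case (C2).** By exchanging the classes, assume $n_+>n_-$. Let $\eta=(n_+-n_-)/(n_++n_-)$, $u=p+q-1$ and $e=2m-p-q$. Put
$$F=\chi(p)-\chi(q)+\frac6\eta\,e\,p(1-p)+\frac{450}{\eta^2}(p-q)(u^2+2ue),\tag{2}$$
and again let $Z=Z[F,f_+]$ and $\Gamma=20\|F\|^2$.

**Case (C3).** By exchanging the classes, assume $\pi_+<\pi_-$, and let $r=r(\pi)$. Define polynomials in two free variables by
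$$Y(t,z)=\Big(\frac{2(z-\pi_-t)}{\pi_+}-1\Big)^{r-1},\qquad G(q,z)=q\int_0^1Y(t,z)\,dt-\int_0^qY(t,z)\,dt.$$
With $\partial_2$ denoting the derivative in the second argument, put
$$F_+=\pi_+\chi(p)-6p(1-p)(m-v),\qquad F_-=\pi_-\big[G(q,v)+(m-v)\,\partial_2G(q,v)\big].\tag{3}$$
With $w=1+9a_-/a_+$, let
$$Z=2Z[F_+,f_+]+wZ[F_-,f_-],\qquad\Gamma=4r\big(4\|F_+\|^2+w^2\|F_-\|^2\big).$$

In all three cases, the shrinkage estimator is
$$\hat R_{\rm sh}=\hat R_{\rm pn}-\kappa Z,\qquad\kappa=\frac{\min(a_+,a_-)}{\max(\Gamma,20)}.$$
The number $\kappa$ depends only on $\pi,n_+,n_-$, and $0<\kappa\le1/(20n)$. For fixed $\pi$ we have $\Gamma=O((n_++n_-)^4)$, so $\ln(1/\kappa)=O(\ln(n_++n_-))$.

### 3.2 Algorithm

Let $\mathcal H$ be a convex class of measurable functions into $[-1,1]$ that contains $0$ and is compact in the supremum norm. Fix an $\varepsilon$-net $\mathcal H_\varepsilon\subset\mathcal H$ that contains $0$ and has $N$ elements. The basic example is
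$$\mathcal H_{\rm lin}=\{t_+f_++t_-f_-:\ |t_+|+|t_-|\le1\},$$
with $\varepsilon=1/n$ and $N\le(4n+1)^2$. It covers all PNPU and PNNU estimators.

We first define a cross-fitted estimator $\hat R_{\rm cf}$, using the cyclic three-fold scheme of [16]. If $n<6$, set $\hat R_{\rm cf}=\hat R_{\rm pn}$. Otherwise let
$$k=\lfloor n/6\rfloor,\qquad L=\ln(2N/\kappa^6),\qquad\rho=\frac{24L}{nk}+\frac{27\varepsilon}{n},$$
and proceed as follows.

1. Form three disjoint folds, each with $\lfloor n_s/3\rfloor$ points of sample $s$.
2. In fold $j$, take $k$ disjoint pairs $(x_{si},x'_{si})$ from each sample, and compute
$$\hat V(h)=\sum_s\frac{a_s}{k}\sum_{i=1}^k\xi_{si}(h),\qquad\xi_{si}(h)=\tfrac12\big[(f_s-h)(x_{si})-(f_s-h)(x'_{si})\big]^2.$$
3. Let $\tilde h$ minimize $\hat V$ over $\mathcal H_\varepsilon$, breaking ties in a fixed order. *Accept* it, and set $\hat h_j=\tilde h$, if $\hat V(0)-\hat V(\tilde h)\ge11\rho$. Otherwise set $\hat h_j=0$.
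4. Let $\Delta_j$ be $\Delta$ computed on fold $j$. With indices modulo three, set
$$\hat R_{\rm cf}=\hat R_{\rm pn}+\frac13\sum_{j=1}^3\Delta_j(\hat h_{j+1}).$$

The final estimator is
$$\hat R_\star=\frac1n\hat R_{\rm sh}+\Big(1-\frac1n\Big)\hat R_{\rm cf}.$$

## 4 Theoretical Analyses

In this section, we bound the error of $\hat R_\star$ and then examine which restrictions are necessary.

### 4.1 Mean Squared Error Analysis

Assume (C1), (C2) or (C3). Let $V^*=\min_{h\in\mathcal H}V(h)$ be the oracle variance, and let $C$ denote an absolute constant whose value may change. The following lemmas are proved in Appendices A and B.

**Lemma 1.** *For every $(p_+,p_-)$,*
$$\mathbb E[(\hat R_{\rm pn}-R)Z]\ge V_{\rm pn},\qquad\mathbb EZ^2\le V_{\rm pn}/\kappa.$$
*Consequently, $\mathrm{MSE}[\hat R_{\rm sh}]\le(1-\kappa)V_{\rm pn}$.*

**Lemma 2.** *For every $(p_+,p_-)$, the estimator $\hat R_{\rm cf}$ is unbiased, and*
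$$\mathrm{MSE}[\hat R_{\rm cf}]\le\min\left\{\Big(1+\frac{\kappa}{2n}\Big)V_{\rm pn},\ V^*+C\Big(\frac{\ln(N/\kappa)}{n^2}+\frac\varepsilon n\Big)\right\}.$$

The gain in Lemma 1 exceeds the possible loss in Lemma 2, even after multiplication by $1/n$. This yields our main result.

**Theorem 3.** *Assume (C1), (C2) or (C3), and let $n_u\ge1$. For every fixed $g$ and every $(p_+,p_-)$, both of the following hold:*
$$\mathrm{MSE}[\hat R_\star]\le\Big(1-\frac{\kappa}{2n}\Big)V_{\rm pn},\tag{4}$$
$$\mathrm{MSE}[\hat R_\star]\le V^*+C\Big(\frac{\ln(N/\kappa)}{n^2}+\frac\varepsilon n\Big).\tag{5}$$
*Moreover, $|\mathbb E\hat R_\star-R|\le n^{-2}$.*

*Proof.* By convexity,
$$\mathrm{MSE}[\hat R_\star]\le n^{-1}\mathrm{MSE}[\hat R_{\rm sh}]+(1-n^{-1})\mathrm{MSE}[\hat R_{\rm cf}].$$
The two lemmas bound the right side by $(1-\kappa/n+\kappa/(2n))V_{\rm pn}$, which is (4). Since $V_{\rm pn}\le1/(4n)$, the first term is at most $1/(4n^2)$, and (5) follows from Lemma 2. The absolute bias is $\kappa|\mathbb EZ|/n\le\sqrt{\kappa V_{\rm pn}}/n\le n^{-2}$. ∎

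By (4), the improvement is strict whenever the PN estimator has any error at all. This includes the exceptional distributions of [1].

For $\mathcal H_{\rm lin}$ and fixed $\pi$, (5) gives, uniformly over distributions,
$$\mathrm{MSE}[\hat R_\star]\le\min_{\gamma\in[0,1]}\min\big\{\mathrm{Var}[\hat R^\gamma_{\rm pnpu}],\mathrm{Var}[\hat R^\gamma_{\rm pnnu}]\big\}+O\Big(\frac{\ln(n_++n_-)}{n^2}\Big).$$
Thus the whole first-order gain of the oracle is retained when $n_+$ and $n_-$ are comparable and $n_u$ is at least of their order.

Coefficients with $|t_+|+|t_-|\le B$, where $B\ge1$, are covered by applying the theorem to $\ell/B$. This multiplies the remainder by $B^2$ and leaves (4) unchanged. Taking $B=1+\ln n$ eventually includes every fixed linear rewriting. Hence, for a fixed distribution, fixed $n_+/n_-$ and $n_u/n_+\to\infty$, the estimator also attains the binary minimum variance of [4] to first order, while satisfying (4) at each sample size.

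### 4.2 Limits of Improvement

Next, we consider arbitrary, possibly randomized, estimators. Suppose that $f_+$ and $f_-$ are constant on each of two disjoint nonempty measurable sets $S_0,S_1$, with
$$d_+:=f_+(S_1)-f_+(S_0)>0,\qquad d_-:=f_-(S_0)-f_-(S_1)>0.$$
For a symmetric loss and nonconstant $f_+$, any two level sets of $f_+$ qualify in a suitable order, and $d_+=d_-$.

**Theorem 4.** *Suppose that $\mathrm{MSE}[\tilde R]\le V_{\rm pn}$ for every $(p_+,p_-)$.*

*(a) If $\pi=1/2$ and $d_+/n_+=d_-/n_-$, then $\tilde R=\hat R_{\rm pn}$ almost surely whenever $p_+$ and $p_-$ are concentrated on $S_0\cup S_1$.*

*(b) The same conclusion holds for any prior and sample sizes if $\tilde R$ is unbiased for every $(p_+,p_-)$.*

*(c) If $\mathrm{MSE}[\tilde R]\le(1-\kappa')V_{\rm pn}$ for every $(p_+,p_-)$, then*
$$\kappa'\le\frac{n_u}{\max(n_+,n_-)+n_u}.$$

The proof is in Appendix C. Parts (a) and (b) use families along which the risk changes while the unlabeled distribution stays fixed. Part (c) simulates the U data from additional labeled data.

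Together, the theorems give an exact dichotomy. For a symmetric loss, nonconstant $f_+$, $n_\pm\ge5$ and $n_u\ge1$, **the PN estimator can be improved by a uniform factor if and only if $\pi\ne1/2$ or $n_+\ne n_-$.** For a two-valued loss, $S_0\cup S_1$ is the whole space, so the PN estimator is admissible in the balanced case.

The condition $\pi\ne1/2$ in (C3) is also necessary. If $g$ takes two positive values, a nonincreasing Lipschitz loss can realize any positive ratio $d_+/d_-$, so (a) can occur for any sample sizes.

Part (b) shows that no unbiased estimator satisfies (4). Under (C1) with fixed $\pi$ and $n_u$, part (c) shows that the relative gain $\kappa\asymp1/\max(n_+,n_-)$ in Lemma 1 has the optimal order.

## 5 Conclusions

We replaced the oracle variance reduction of PNU learning by a finite-sample guarantee for a single estimator. It improves on the supervised estimator for every nondegenerate distribution and retains the oracle gain to first order. For symmetric losses and at least five labeled points per class, the only obstruction is the balanced design.

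Our constants are conservative, and the uniform gain in (4) is numerically small. Its role is to exclude any harm, while (5) supplies the first-order gain. Like Theorem 3 of [1], our results concern a fixed classifier and a known prior. They do not compare classifiers trained by minimizing these estimators.

## A Proof of Lemma 1

The last claim follows from the first two by expanding the square:
$$\mathrm{MSE}[\hat R_{\rm sh}]\le V_{\rm pn}-2\kappa V_{\rm pn}+\kappa V_{\rm pn}.$$

Let $F$ have degree at most $r\le\min(n_+,n_-)$ in each of $p$ and $q$. Define $Z_0$ like $Z[F,f]$, but replace $p^iq^jm^l$ by the product of the indicators $1\{f(x)>\tau\}$ over the first $i$ positive, first $j$ negative and first $l$ unlabeled points. Then $Z[F,f]$ is the average of $Z_0$ over all orderings of the three samples.

### A.1 Second Moment

Suppose that
$$F(i,j,i)=F(i,j,j)=0\qquad\text{for all }i,j\in\{0,1\}.\tag{6}$$
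Generate the first unlabeled point by drawing an extra positive point and an extra negative point, and selecting one of them with probabilities $\pi_+$ and $\pi_-$. Let $W_\pm$ be the length of the interval spanned by the values of $f$ at the first $r$ points and the extra point of class $\pm$.

If $\tau$ lies outside both intervals, these positive indicators share a value $i$, these negative indicators share a value $j$, and the unlabeled indicator is $i$ or $j$. The integrand of $Z_0$ then vanishes by (6). Elsewhere its absolute value is at most $\|F\|$. Hence $|Z_0|\le\|F\|(W_++W_-)$.

The squared range of real numbers $z_i$ is at most $2\sum_i(z_i-\bar z)^2$, so $\mathbb EW_\pm^2\le2r\,\mathrm{Var}_\pm f$. By Jensen's inequality,
$$\mathbb EZ[F,f]^2\le4r\|F\|^2(\mathrm{Var}_+f+\mathrm{Var}_-f).\tag{7}$$
If $F$ vanishes whenever $p\in\{0,1\}$, then $|Z_0|\le\|F\|W_+$, and $\mathrm{Var}_-f$ can be dropped from (7). Likewise, $\mathrm{Var}_+f$ can be dropped if $F$ vanishes whenever $q\in\{0,1\}$.

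Polynomial (1) satisfies (6) by the interpolation conditions. Polynomial (2) satisfies (6) because $\chi(p)$, $\chi(q)$, $p(1-p)$ and $(p-q)u$ vanish on $\{0,1\}^2$. In both cases, symmetry gives $\mathrm{Var}_-f_+=\sigma_-^2$.

In (3), $F_+$ vanishes for $p\in\{0,1\}$. Also, $F_-$ vanishes for $q\in\{0,1\}$, since $G(0,\cdot)=G(1,\cdot)=0$. The triangle inequality gives
$$(\mathbb EZ^2)^{1/2}\le\sqrt{4r}\,\big(2\|F_+\|\sigma_++w\|F_-\|\sigma_-\big).$$
Using Cauchy–Schwarz in this last case, we obtain in all three cases
$$\mathbb EZ^2\le\Gamma(\sigma_+^2+\sigma_-^2)\le V_{\rm pn}/\kappa.$$

### A.2 Covariance

Let $p(\tau)$, $q(\tau)$ and $m(\tau)$ be the probabilities of $\{f>\tau\}$ under $p_+$, $p_-$ and $p_u$. Thus $m=v$. Write $J(F,f)=\mathbb E[(\hat R_{\rm pn}-R)Z[F,f]]$.

Since $\hat R_{\rm pn}$ is invariant under reordering, we may compute $J$ with $Z_0$. For the monomial $p^iq^jm^l$, each of the first $i$ positive points contributes
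$$\frac{\pi_+}{n_+}\mathrm{Cov}_+(f_+,1\{f>\tau\})\,p^{i-1}q^jm^l,$$
and the other positive points contribute zero. Negative points are treated in the same way. Therefore
$$J(F,f)=\int_0^1\Big[a_+\mathrm{Cov}_+(f_+,1\{f>\tau\})\frac{\partial_pF}{\pi_+}+a_-\mathrm{Cov}_-(f_-,1\{f>\tau\})\frac{\partial_qF}{\pi_-}\Big]d\tau.\tag{8}$$
The derivatives are taken with $m$ fixed and then evaluated at $m=v$. We also use that $\mathrm{Cov}(f,1\{f>\tau\})$ is nonnegative and integrates to $\mathrm{Var}f$.

**Case (C1).** At $m=v$, we have $\partial_pF=\pi_+$ and $\partial_qF=-\pi_-$. Since $f_++f_-$ is constant, (8) equals $V_{\rm pn}$.

**Case (C2).** Put $c_\pm(\tau)=\mathrm{Cov}_\pm(f_+,1\{f_+>\tau\})$ and $y=p(1-p)$. Define
$$d\mu=(a_+c_++a_-c_-)\,d\tau,\qquad I_\pm=\int_0^1y\,c_\pm\,d\tau.$$
The measure $\mu$ is nonnegative and has mass $V_{\rm pn}$. We first show that
$$I_+-I_-\le2\int_0^1|u|\,c_+\,d\tau.\tag{9}$$

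Let $k_\pm(\tau,\tau')=\mathrm{Cov}_\pm(1\{f_+>\tau\},1\{f_+>\tau'\})$. These kernels are symmetric, and $c_\pm=\int k_\pm\,d\tau'$. For $\tau\le\tau'$, let $p',q',u',y'$ denote the values at $\tau'$. Then
$$k_+=p'(1-p),\qquad k_-=q'(1-q)=(1-p'+u')(p-u).$$
Put $z=p(1-p')$. Since $p'\le p$, we have $z\ge\max(k_+,y,y')$. All factors in $z$ and $k_-$ lie in $[0,1]$, so $|z-k_-|\le|u|+|u'|$. Hence
$$z(k_+-k_-)\le k_+(z-k_-)\le(|u|+|u'|)\,k_+.$$
The right side is nonnegative, so the inequality between the outer terms remains true with the leading $z$ replaced by $y$ or $y'$. Thus $y(\tau)(k_+-k_-)\le(|u(\tau)|+|u(\tau')|)k_+$ on all of $[0,1]^2$. Integration proves (9).

Since $\eta=(a_--a_+)/(a_-+a_+)$, it follows that
$$a_-I_--a_+I_+=\eta\int y\,d\mu+\frac{2a_+a_-}{a_++a_-}(I_--I_+)\ge\int(\eta y-4|u|)\,d\mu.\tag{10}$$
At $e=0$, both partial derivatives of $u^2+2ue$ vanish, so
$$\partial_pF=\chi'(p)-\frac{6y}\eta+\frac{450u^2}{\eta^2},\qquad-\partial_qF=\chi'(q)+\frac{6y}\eta+\frac{450u^2}{\eta^2}.$$
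Here $\chi'(t)=1-6t(1-t)$. Because $|q-(1-p)|=|u|$, both $\chi'(p)$ and $\chi'(q)$ are at least $1-6y-6|u|$. By (8), (10) and $\eta\le1$,
$$\begin{aligned}\tfrac12J(F,f_+)&\ge\int\Big(1-6y-6|u|+\frac{450u^2}{\eta^2}\Big)d\mu+\frac6\eta(a_-I_--a_+I_+)\\&\ge\int\Big(1-\frac{30|u|}\eta+\frac{450u^2}{\eta^2}\Big)d\mu\ \ge\ \tfrac12V_{\rm pn}.\end{aligned}$$
The last step uses $1-30t+450t^2=\frac12+\frac12(1-30t)^2$.

**Case (C3).** At $m=v$, we have $\partial_pF_-=0$ and
$$\frac{\partial_qF_-}{\pi_-}=\int_0^1Y(t,v)\,dt-(2p-1)^{r-1}.$$
The integral is the average of the even power $z^{r-1}$ over an interval of length $2\lambda$. This average is smallest when the interval is centered at zero, so it is at least $\lambda^{r-1}/r\ge2$. Thus $\partial_qF_-/\pi_-\ge1$, and $J(F_-,f_-)\ge a_-\sigma_-^2$.

For $F_+$, we have $\partial_pF_+=\pi_+$ and $\partial_qF_+=6\pi_-p(1-p)$. Moreover, $|\mathrm{Cov}_-(f_-,1\{f_+>\tau\})|\le\sigma_-/2$. For independent $X,X'\sim p_+$,
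$$\int_0^1p(1-p)\,d\tau=\tfrac12\mathbb E|f_+(X)-f_+(X')|\le\sigma_+.$$
Hence (8) gives
$$2J(F_+,f_+)\ge2a_+\sigma_+^2-6a_-\sigma_+\sigma_-\ge a_+\sigma_+^2-\frac{9a_-^2}{a_+}\sigma_-^2.$$
Adding $wJ(F_-,f_-)$ gives at least $V_{\rm pn}$. ∎

## B Proof of Lemma 2

For $n<6$, the claims follow from $V_{\rm pn}\le1/(4n)\le2/n^2$. Let $n\ge6$, so that $n/11\le k\le n/6$. Note that $a_s\le1/n$ for all $s$.

**Exact variance.** Given the data outside fold $j$, the term $\Delta_j(\hat h_{j+1})$ has mean zero. Hence $\hat R_{\rm cf}$ is unbiased. The next term $\Delta_{j+1}(\hat h_{j+2})$ does not involve fold $j$, so the three terms are pairwise uncorrelated.

For fixed $h$, we have $\mathrm{Cov}(\hat R_{\rm pn},\Delta_j(h))=\mathrm{Cov}(\hat R_{\rm pn},\Delta(h))$. As $\hat R_{\rm pn}$ is a sum over data points, this covariance is unchanged by conditioning on the data outside fold $j$. The $\hat h_j$ are identically distributed, so
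$$\mathrm{MSE}[\hat R_{\rm cf}]=\mathbb E\,\bar V(\hat h_1),\qquad\bar V(h)=V(h)+\sum_sa_s\Big(\frac{n_s}{3\lfloor n_s/3\rfloor}-1\Big)\mathrm{Var}_sh.$$
The factor in parentheses is at most $2/(n-2)\le3/n$. Also, $f_s-h$ takes values in $[-1,2]$. Therefore
$$\bar V(0)=V_{\rm pn},\qquad\bar V(h)\le V(h)+9/n^2\le V(h)+\rho,\qquad\bar V(h)\le9/n.\tag{11}$$

**Concentration.** We use a standard localization argument. Let $h^*$ minimize $V$ over $\mathcal H$. Put $D(h)=V(h)-V^*$ and $\hat D(h)=\hat V(h)-\hat V(h^*)$, so that $\mathbb E\hat D(h)=D(h)$. The quadratic $t\mapsto V(h^*+t(h-h^*))$ has nonnegative derivative at zero. Hence
$$\sum_sa_s\mathrm{Var}_s(h-h^*)\le D(h).$$
Factoring a difference of squares gives $\mathbb E(\xi_{si}(h)-\xi_{si}(h^*))^2\le18\,\mathrm{Var}_s(h-h^*)$. Also, $0\le\xi_{si}\le9/2$. Thus $\hat D(h)-D(h)$ is a sum of independent centered terms, each bounded by $9/(nk)$, with total variance at most $18D(h)/(nk)$.

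Bernstein's inequality [17] states that a sum of independent centered terms bounded by $b$, with total variance at most $\nu$, exceeds $\sqrt{2\nu L}+2bL/3$ in absolute value with probability at most $2e^{-L}$. By a union bound, there is an event $E$ with $\Pr(E^c)\le\kappa^6$ on which, for all $h\in\mathcal H_\varepsilon$,
$$|\hat D(h)-D(h)|\le6\sqrt{\frac{D(h)L}{nk}}+\frac{6L}{nk}\le\frac{D(h)}2+\rho.\tag{12}$$

**Behavior on $E$.** Choose $h^\circ\in\mathcal H_\varepsilon$ within distance $\varepsilon$ of $h^*$. Each of the three variances changes by at most $3\varepsilon$, so $D(h^\circ)\le9\varepsilon/n\le\rho/3$. By (12),
$$-\rho\le\hat D(\tilde h)\le\hat D(h^\circ)\le\tfrac32\rho,\qquad D(\tilde h)\le5\rho.$$

If $\tilde h$ is accepted, then $11\rho\le\hat D(0)-\hat D(\tilde h)\le\frac32D(0)+2\rho$. Thus $D(0)\ge6\rho$, and (11) gives $\bar V(\hat h_1)\le V^*+6\rho\le V_{\rm pn}$.

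If $\tilde h$ is rejected, then $\frac12D(0)-\frac52\rho<11\rho$. Thus $\bar V(\hat h_1)=V_{\rm pn}\le V^*+27\rho$.

In either case, $\bar V(\hat h_1)\le\min(V_{\rm pn},V^*+27\rho)$ on $E$. Consequently,
$$\mathrm{MSE}[\hat R_{\rm cf}]\le V^*+27\rho+9\kappa^6/n.$$
Since $\rho\le264L/n^2+27\varepsilon/n$ and $L\le7\ln(N/\kappa)$, this proves the bound in terms of $V^*$.

**Behavior outside $E$.** The bound in terms of $V_{\rm pn}$ must hold even when $V_{\rm pn}$ is arbitrarily small. Put $\sigma^2=\sigma_+^2+\sigma_-^2$ and $\Xi=\sum_{s,i}\xi_{si}(0)$. The summands are independent and lie in $[0,1]$, and $\mathbb E\Xi=k\sigma^2$.

Acceptance implies $\Xi\ge nk\hat V(0)\ge11nk\rho\ge2$. In that case,
$$\Xi^2-\sum_{s,i}\xi_{si}(0)^2\ge\Xi(\Xi-1)\ge1.$$
The left side is always nonnegative, and by independence its mean is at most $(k\sigma^2)^2$. Markov's inequality gives
$$\Pr(E^c\text{ and acceptance})\le\min\{\kappa^6,(k\sigma^2)^2\}\le\kappa^3k\sigma^2.$$
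Only on this event can $\bar V(\hat h_1)$ exceed $V_{\rm pn}$. Using (11), $\sigma^2\le V_{\rm pn}/(20\kappa)$ and $\kappa\le1/(20n)$, we conclude that
$$\mathrm{MSE}[\hat R_{\rm cf}]-V_{\rm pn}\le\frac9n\kappa^3k\sigma^2\le\frac{3}{40}\kappa^2V_{\rm pn}\le\frac{\kappa}{2n}V_{\rm pn}.\qquad∎$$

## C Proof of Theorem 4

We use the classical admissibility of the binomial proportion [18] in the following form.

**Lemma 5.** *Let $K\sim\mathrm{Bin}(M,\alpha)$. If a possibly randomized estimator $\tilde\alpha$ based on $K$ has mean squared error at most $\alpha(1-\alpha)/M$ for all $\alpha\in(0,1)$, then $\tilde\alpha=K/M$ almost surely.*

*Proof.* Put $e_j=\mathbb E[(\tilde\alpha-j/M)^2\mid K=j]$. Letting $\alpha\to0$ and $\alpha\to1$ gives $e_0=e_M=0$. Divide the difference between the risks of $\tilde\alpha$ and $K/M$ by $\alpha(1-\alpha)$, and integrate over $(0,1)$. The cross terms vanish because $\mathrm{Beta}(j,M-j)$ has mean $j/M$. What remains is a combination of $e_1,\dots,e_{M-1}$ with positive coefficients. It is nonpositive by assumption, so every $e_j$ is zero. ∎

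For distributions $\nu_0$ on $S_0$ and $\nu_1$ on $S_1$, consider the family
$$p_+^\alpha=\alpha\nu_1+(1-\alpha)\nu_0,\qquad p_-^\beta=\beta\nu_0+(1-\beta)\nu_1.$$
Let $\hat\alpha$ be the fraction of P data in $S_1$, and $\hat\beta$ the fraction of N data in $S_0$. For a known constant $c$,
$$R=c+\pi_+d_+\alpha+\pi_-d_-\beta,\qquad\hat R_{\rm pn}=c+\pi_+d_+\hat\alpha+\pi_-d_-\hat\beta.$$

Given any $(p_+,p_-)$ concentrated on $S_0\cup S_1$, take $\nu_i=p_u(\cdot\mid S_i)$, or any distribution on $S_i$ if $p_u(S_i)=0$. The given data law is then absolutely continuous with respect to the law at any $(\alpha,\beta)\in(0,1)^2$. For (a) and (b), it therefore suffices to prove $\tilde R=\hat R_{\rm pn}$ almost surely at one such point.

**(a)** Take $\beta=\alpha$. The unlabeled distribution is then $(\nu_0+\nu_1)/2$ for every $\alpha$. With $M=n_++n_-$, the count $K=n_+\hat\alpha+n_-\hat\beta\sim\mathrm{Bin}(M,\alpha)$ is sufficient. Hence $\tilde R$ is a randomized estimator based on $K$. Since $d_+/n_+=d_-/n_-$,
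$$R=c+\tfrac12(d_++d_-)\alpha,\qquad\hat R_{\rm pn}=c+\tfrac12(d_++d_-)K/M.$$
Lemma 5 gives the claim.

**(b)** Choose $\alpha,\beta\in(0,1)$ with
$$a_+d_+\alpha(1-\alpha)=a_-d_-\beta(1-\beta)=:\psi.$$
Along the path $(\alpha+t/\pi_+,\beta+t/\pi_-)$, the unlabeled distribution is constant. The likelihood ratio relative to $t=0$ is a polynomial in $t$ with bounded coefficients. Its derivative at zero is
$$\frac{n_+(\hat\alpha-\alpha)}{\pi_+\alpha(1-\alpha)}+\frac{n_-(\hat\beta-\beta)}{\pi_-\beta(1-\beta)}=\frac{\hat R_{\rm pn}-R}{\psi}.$$
Differentiating $\mathbb E_t[\tilde R-\hat R_{\rm pn}]=0$ gives $\mathbb E[(\tilde R-\hat R_{\rm pn})(\hat R_{\rm pn}-R)]=0$. Hence
$$\mathrm{MSE}[\tilde R]=V_{\rm pn}+\mathbb E(\tilde R-\hat R_{\rm pn})^2,$$
and the last term must vanish.

**(c)** Take $\beta=0$, so that $V_{\rm pn}=\pi_+^2d_+^2\alpha(1-\alpha)/n_+$. All three samples can be simulated from $M=n_++n_u$ independent $\mathrm{Bernoulli}(\alpha)$ variables without knowing $\alpha$. Thus $(\tilde R-c)/(\pi_+d_+)$ is a randomized estimator based on a $\mathrm{Bin}(M,\alpha)$ count, with risk at most $(1-\kappa')\alpha(1-\alpha)/n_+$.

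Lemma 5 excludes $(1-\kappa')/n_+<1/M$. Hence $\kappa'\le n_u/(n_++n_u)$. Exchanging the classes completes the proof. ∎
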